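\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\car}{\mathbf 1}
\newcommand{\espp}[1]{\mathbf E^0\left[#1\right]}
\newcommand{\EDF}{\mathrm{EDF}}
\newcommand{\LDF}{\mathrm{LDF}}
\title{Convex comparison of service disciplines in the G/GI/1 queue with soft deadlines:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare non-idling, non-preemptive service disciplines that ignore service durations, in the stable G/GI/1 queue with soft deadlines. Moyal stated that if one discipline always picks an earlier deadline than another, then its stationary residual patience is smaller in the convex order. In this generality the statement is false, as a four-customer example shows. We prove it with the hypothesis imposed on chains of choices instead of single choices. This covers the minimality of Earliest Deadline First, the maximality of Latest Deadline First, and the original statement for any two disciplines given by fixed priority orders. The proof keeps the waiting customers of the two systems in pairs and integrates over time. It uses neither majorization nor rearrangement of schedules.
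\end{abstract}
\emph{keywords}: Soft deadlines; Earliest Deadline First; Convex order; Coupling.

\section{Introduction}

In a queue with \emph{soft} deadlines, every customer should start his service by a prescribed date, and is still served if that date is missed. The signed time left until the deadline when his service starts is his \emph{residual patience}, and its negative part is his \emph{lateness}. One expects that favouring urgent customers makes the residual patience less variable, and so reduces the mean lateness.

Results of this kind go back to Kingman \cite{Kin62}, who showed that First In First Out (FIFO) minimizes the variance of the waiting time. Vasicek \cite{Vas77} proved that FIFO and Last In First Out (LIFO) are extremal for all convex functions; see also \cite{BacBre02} for FIFO and \cite{EGP11} for the variance under LIFO. With deadlines, the extremal disciplines are Earliest Deadline First (EDF) and Latest Deadline First (LDF). Convex orderings of this type were obtained by Towsley and Baccelli \cite{TowBac91} for queues in tandem, and related bounds for several servers appear in \cite{SKS}. Moyal \cite[Theorem 1]{Moy07} stated a comparison between two general disciplines: if $\Phi$ always picks a deadline no later than $\Psi$ does, written $\Phi\ll\Psi$, then no convex function of the stationary residual patience has a larger mean under $\Phi$ than under $\Psi$. His argument factors the permutation linking the two schedules into improving transpositions, and then applies the theory of majorization.

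That statement cannot be proved as it stands: Proposition \ref{prop:counter} gives a counterexample, already for the mean lateness. What is missing is transitivity. We therefore impose the condition on chains of choices, and prove the comparison under this amended hypothesis, with the same assumptions on the input (Theorem \ref{thm:main}). The amendment costs nothing when $\Phi$ is EDF, when $\Psi$ is LDF, or when both follow fixed priority orders. In particular the corollary of \cite{Moy07} on the mean lateness is recovered.

The proof pairs each customer waiting under $\Psi$ with one waiting under $\Phi$. When a service starts, the two customers who lose their partners are paired together. This keeps the deadlines ordered within each pair, and one integration gives the inequality. The surrounding ideas are classical. Attaching durations to services rather than to customers is the device of \cite{Kin62}, also used in \cite{BacBre02,Moy07}. Forward induction on coupled queues is surveyed in \cite{LNT95}. Writing the cost of a customer as a time integral underlies the formula $H=\lambda G$ \cite{HeySti80}, and chains of choices come from the theory of revealed preference \cite{Hou50}. We have not found the pairing lemma or the counterexample in the literature.

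Section \ref{sec:order} defines the ordering that a discipline induces on the customers. Section \ref{sec:prelim} describes the stationary queue and the hypothesis on the disciplines. The theorem is proved in section \ref{sec:result}. Section \ref{sec:comments} contains the counterexample and a comparison with the earlier proofs.

\section{The precedence ordering on a busy period}
\label{sec:order}

Customer $C_n$ arrives at a single server at time $T_n$, with deadline $D_n$. A discipline is \emph{admissible} if it never idles while someone waits, never interrupts a service, and makes its selection at time $t$ by a measurable rule based on the ages $t-T_n$ and the remaining times $D_n-t$ of the waiting customers. In particular it does not see their service durations.\footnote{This is implicit in \cite{Moy07}, where the interchange argument requires it. It cannot be dropped: if $D_n=T_n$, then lateness is waiting time and EDF is FIFO, which is beaten in the M/M/1 queue by serving the shortest job first.} Simultaneous events are processed one at a time in a fixed order, say ends of service and the ensuing selections before arrivals. A customer who finds the server free joins the line and is selected at once.

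A \emph{scenario} is a deterministic sequence $s=(T_n,D_n,S_n)_{n\ge0}$ with $0=T_0<T_1<\cdots$, where $S_k\ge 0$ is the duration of service number $k$, \emph{whoever receives it}. The system starts empty. In a given scenario, services start and end at the same instants under all admissible disciplines. The first busy period therefore consists of the same customers $C_0,\dots,C_{\tau-1}$ under all of them. We only consider scenarios with $\tau<\infty$.

Run a discipline $\Phi$ on a scenario. For $i,j<\tau$, write $i\to_\Phi j$ if $\Phi$ selects $C_i$ while $C_j$ is waiting. The \emph{precedence ordering} of $\Phi$ is the reflexive and transitive closure of this relation:
\[
i\preceq_\Phi j \quad\Longleftrightarrow\quad i=j\ \text{ or }\ i\to_\Phi\cdots\to_\Phi j .
\]

\section{The queue with soft deadlines}
\label{sec:prelim}

The input is that of \cite{Moy07}. We work on the Palm space $(\Omega,\mathcal F,\mathbf P^0,\theta)$ of the arrivals, where $T_0=0$ and the shift $\theta$ to the next customer is bijective, measure preserving and ergodic. For $n\in\Z$, let $\xi_n=T_{n+1}-T_n>0$, and let $P_n=D_n-T_n$ and $\sigma_n$ be the initial patience and the service duration of $C_n$. These variables are integrable and $(\xi_n,P_n,\sigma_n)=(\xi_0,P_0,\sigma_0)\circ\theta^n$. The $\sigma_n$ are i.i.d.\ and independent of $(T_n,D_n)_{n\in\Z}$, and $\espp{\sigma_0}<\espp{\xi_0}$.

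By Loynes' theorem \cite{Loy62,BacBre02}, the stationary queue almost surely splits into finite busy periods, which are the same for all admissible disciplines. The event $A$ that $C_0$ opens a busy period is determined by $(\xi_n,\sigma_n)_{n<0}$. On $A$, let $\tau$ be the number of customers in that period. Running $\Phi$ in each busy period defines the time $B_n^\Phi$ at which $C_n$ starts his service, and his residual patience
\[
R_n^\Phi=D_n-B_n^\Phi=R^\Phi\circ\theta^n,\qquad\text{where } R^\Phi:=R_0^\Phi .
\]
The stationary lateness is $L^\Phi=\max(-R^\Phi,0)$. We shall use the cycle formula
\begin{equation}
\label{eq:cycle}
\espp{f}=\espp{\car_A\sum_{n=0}^{\tau-1}f\circ\theta^n},
\end{equation}
valid whenever $\espp f$ exists in $[-\infty,+\infty]$. For $f\ge0$ it is obtained by splitting $\Omega$ according to the customer $C_{-n}$ who opens the busy period of $C_0$, and shifting the $n$-th piece by $n$. The general case follows from $f=f^+-f^-$.

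As in \cite{Moy07}, write $\Phi\ll\Psi$ if $D_i\le D_j$ whenever, from the same waiting line, $\Phi$ selects $C_i$ and $\Psi$ selects $C_j$. Our hypothesis is the version of this condition for chains. We write $\Phi\lll\Psi$ if, in every scenario,
\begin{equation}
\label{eq:hyp}
i\preceq_\Phi j\ \text{ and }\ j\preceq_\Psi i\quad\Longrightarrow\quad D_i\le D_j .
\end{equation}

Call $\Phi$ a \emph{priority discipline} if it always selects the first waiting customer in some fixed total order on the pairs (arrival time, deadline). FIFO and LIFO are examples. For two priority disciplines, $\Phi\ll\Psi$ implies $\Phi\lll\Psi$. Indeed, let $i\preceq_\Phi j$ and $j\preceq_\Psi i$ with $i\ne j$. Since priority orders are transitive, $\Phi$ selects $C_i$ and $\Psi$ selects $C_j$ from the line $\{C_i,C_j\}$, so $D_i\le D_j$.

Finally, EDF selects an earliest deadline and LDF a latest one. However they break ties, each of the relations $i\preceq_{\EDF}j$ and $j\preceq_{\LDF}i$ implies $D_i\le D_j$ by itself. Hence
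\[
\EDF\lll\Phi\lll\LDF\qquad\text{for every admissible }\Phi .
\]

\section{Comparison of service disciplines}
\label{sec:result}

\begin{theorem}
\label{thm:main}
In the queue of section \ref{sec:prelim}, let $\Phi$ and $\Psi$ be admissible disciplines with $\Phi\lll\Psi$. Then
\[
\espp{g\left(R^\Phi\right)}\le\espp{g\left(R^\Psi\right)}
\]
for every convex $g:\R\to\R$ such that both expectations exist in $[-\infty,+\infty]$. This applies in particular if $\Phi=\EDF$, if $\Psi=\LDF$, or if $\Phi$ and $\Psi$ are priority disciplines with $\Phi\ll\Psi$.
\end{theorem}

\begin{proof}
Run both disciplines on the same scenario $s$. Let $Q^\Phi(t)=\{n<\tau: T_n\le t<B_n^\Phi\}$ be the waiting line under $\Phi$, and define $Q^\Psi(t)$ likewise.

\begin{lemma}
\label{lemma:pair}
For every $t$, there is a one-to-one pairing of $Q^\Psi(t)$ with $Q^\Phi(t)$ whose pairs $(i,j)\in Q^\Psi(t)\times Q^\Phi(t)$ all satisfy $i\preceq_\Phi j$ and $j\preceq_\Psi i$.
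\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:pair}]
Both lines start empty, and we update the pairing at each event. An arriving customer is paired with himself. When a service starts, say $\Phi$ selects $C_a$ and $\Psi$ selects $C_b$. If $(b,a)$ is a pair, delete it. Otherwise there are two pairs $(i,a)$ and $(b,j)$, which we replace by $(i,j)$. Since $C_j$ is left waiting by $\Phi$ and $C_i$ is left waiting by $\Psi$,
\[
i\preceq_\Phi a\to_\Phi j\qquad\text{and}\qquad j\preceq_\Psi b\to_\Psi i.\qedhere
\]
\end{proof}

Let $g'$ be the right derivative of $g$, which is non-decreasing. Summing the identities $g(R_n^\Phi)=g(P_n)-\int_{T_n}^{B_n^\Phi}g'(D_n-t)\,dt$, we get
\begin{equation}
\label{eq:int}
G^\Phi(s):=\sum_{n=0}^{\tau-1}g\left(R_n^\Phi\right)=\sum_{n=0}^{\tau-1}g(P_n)-\int_0^\infty\sum_{n\in Q^\Phi(t)}g'(D_n-t)\,dt ,
\end{equation}
and the same for $\Psi$. By (\ref{eq:hyp}), every pair $(i,j)$ of Lemma \ref{lemma:pair} has $D_i\le D_j$. So the integrand is at least as large under $\Phi$ as under $\Psi$, and
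\begin{equation}
\label{eq:path}
G^\Phi(s)\le G^\Psi(s).
\end{equation}

It remains to take expectations in the stationary queue. Condition on all arrival times and deadlines and on $(\sigma_n)_{n<0}$. This determines $A$ and does not change the law of $(\sigma_n)_{n\ge0}$. On $A$, let $C_{\pi(0)},C_{\pi(1)},\dots$ be the customers served successively by $\Phi$, starting with $C_0$, and let $S_k=\sigma_{\pi(k)}$. For distinct $n_0,\dots,n_k$, admissibility shows that the event $\{\pi(0)=n_0,\dots,\pi(k)=n_k\}$ is determined by $\sigma_{n_0},\dots,\sigma_{n_{k-1}}$, and $\sigma_{n_k}$ is independent of these variables. So $S_k$ is independent of $S_0,\dots,S_{k-1}$ and distributed as $\sigma_0$. On $A$, the scenario $(T_n,D_n,S_n)_{n\ge0}$ met by $\Phi$ thus has the same law as $s^*=(T_n,D_n,\sigma_n)_{n\ge0}$. The same is true for $\Psi$, so (\ref{eq:cycle}) and (\ref{eq:path}) give
\[
\espp{g\left(R^\Phi\right)}=\espp{\car_A\,G^\Phi(s^*)}\le\espp{\car_A\,G^\Psi(s^*)}=\espp{g\left(R^\Psi\right)}.\qedhere
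\]
\end{proof}

The non-negative convex function $g(x)=\max(-x,0)$ yields Corollary 1 of \cite{Moy07}.

\begin{cor}
In the queue of section \ref{sec:prelim}, every admissible discipline $\Phi$ satisfies
\[
\espp{L^{\EDF}}\le\espp{L^\Phi}\le\espp{L^{\LDF}}.
\]
\end{cor}

\section{Comments}
\label{sec:comments}

We first show that $\lll$ cannot be replaced by $\ll$ in Theorem \ref{thm:main}.

\begin{prop}
\label{prop:counter}
There are an input as in section \ref{sec:prelim} and admissible disciplines $\Phi\ll\Psi$ such that $\espp{L^\Phi}=1/2$ and $\espp{L^\Psi}=0$.
\end{prop}

\begin{proof}
Let $\Phi$ act as EDF, except that it selects the later deadline when exactly two customers wait and their deadlines differ by $2$. Let $\Psi$ act as LDF, except that it selects the earlier deadline when exactly two customers wait and their deadlines differ by $3$. On every waiting line, $\Phi$ acts as EDF or $\Psi$ acts as LDF. Hence $\Phi\ll\Psi$.

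Take $\sigma_n=3$ and $P_n=5$ for all $n$. Customers arrive at the times $0,1,2,4$ modulo $13$, and the whole pattern is shifted by a uniform phase to make it stationary and ergodic. The load is $12/13$. Measured from its beginning, each busy period has four customers $C_0,\dots,C_3$ with deadlines $5,6,7,9$, and runs as follows.
\[
\begin{array}{c|cc|cc}
\text{time}&\text{line under }\Phi&\text{selected}&\text{line under }\Psi&\text{selected}\\\hline
0&C_0&C_0&C_0&C_0\\
3&C_1,C_2&C_1&C_1,C_2&C_2\\
6&C_2,C_3&C_3&C_1,C_3&C_1\\
9&C_2&C_2&C_3&C_3
\end{array}
\]
Nobody is late under $\Psi$. Under $\Phi$, exactly one customer in four, namely $C_2$, is late, by $2$ units of time.
\end{proof}

The example survives a stricter reading of $\ll$, in which the two disciplines may face different lines that both contain $C_i$ and $C_j$. Indeed, $i\to_\Phi j$ and $j\to_\Psi i$ with $D_i>D_j$ would force $D_i-D_j$ to equal both $2$ and $3$. It takes a chain to violate (\ref{eq:hyp}): here $3\to_\Phi2$ and $2\to_\Psi1\to_\Psi3$, while $D_3>D_2$.

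The step of \cite{Moy07} that fails is its Lemma 1. It asserts that the service order of $\Phi$ is obtained from that of $\Psi$ by transpositions, each moving an earlier deadline forward. The argument given there examines the first disagreement, but after it the two lines are different. In our example the orders $(1,3,2)$ and $(2,1,3)$ have one inversion each, whereas every such transposition lowers the number of inversions.

Whenever such transpositions do exist, the integration argument applies as well. For all $d$ and $k$, the first $k$ services of $\Phi$ then include at least as many deadlines $\le d$ as those of $\Psi$, so $\Phi$ leaves at most as many of them waiting. Pairing the two lines in increasing order of deadlines gives $D_i\le D_j$ in every pair, and (\ref{eq:int}) again yields (\ref{eq:path}). The majorization of the residual patience vectors used in \cite{Moy07} is not lost either: by the Hardy--Littlewood--P\'olya theorem \cite{MarOl79}, it is equivalent to the validity of (\ref{eq:path}) for all convex $g$.

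The passage from one busy period to the stationary queue is the same here as in \cite{Moy07}, and the simplification lies in the pathwise inequality. A proof by exchanges has to construct a sequence of transpositions from one schedule to the other and estimate the effect of each. For LIFO, the proof in \cite{EGP11} also has to choose them so that the schedule stays realizable and the number of bad pairs decreases. Lemma \ref{lemma:pair} builds no intermediate schedule and uses only transitivity. It treats EDF, LDF and the intermediate comparisons at once, and convexity enters only through the monotonicity of $g'$.

\end{document}
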